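# Convergence and Divergence of Three-Block Splitting for Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NSA of Aybat, Goldfarb and Iyengar solves the stable principal component pursuit (SPCP) problem by partial variable splitting. It was tested against ASALM, which instead treats the noise as a third block of variables, and whose convergence has remained unsettled. We show that ASALM is governed by the ratio of its penalty $\rho$ to the Lagrange multiplier $\theta^*$ of the noise constraint. It converges from every starting point if $\rho<2\theta^*$, and locally if $\rho<4\theta^*$. The constant 4 is exact. For every larger ratio there is an SPCP instance, with the standard weight, on which ASALM oscillates forever, both from zero and from points arbitrarily close to a solution. The instances come from an embedding theorem: for a dense set of pairs of orthonormal bases, basis pursuit denoising in the two bases is the restriction of an SPCP problem to a subspace that the algorithm never leaves.

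## 1. Introduction

Candès, Li, Ma and Wright [6] proved that convex optimization can separate an incoherent low-rank matrix from a randomly supported sparse one. Zhou et al. [18] extended this to data $D\in\mathbb R^{m\times n}$ that also contain dense noise, by means of the *stable principal component pursuit* (SPCP) problem

$$(P):\quad \min_{X,S\in\mathbb R^{m\times n}}\{\|X\|_*+\xi\|S\|_1:\ \|X+S-D\|_F\le\delta\}.$$

The standard weight is $\xi=1/\sqrt{\max\{m,n\}}$. We write $\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and spectral norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. A norm without a subscript is the Frobenius or Euclidean norm.

Throughout, $0<\delta<\|D\|$. By Slater's condition, $(P)$ has a *KKT point*, that is, a triple $(X^*,S^*,Y^*)$ such that, with $N^*:=D-X^*-S^*$,

$$Y^*\in\partial\|X^*\|_*\cap\xi\,\partial\|S^*\|_1,\qquad Y^*=\theta^*N^*,\qquad \|N^*\|=\delta,\qquad\theta^*>0.$$

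The multiplier $\theta^*=\|Y^*\|/\delta$ is positive because $(X^*,S^*)\neq(0,0)$.

Aybat, Goldfarb and Iyengar [1] introduced a copy of $X$ alone and applied the two-block alternating direction method of multipliers (ADMM). Each iteration of their algorithm, NSA, finds a multiplier for the noise constraint by sorting the entries of a matrix and solving a quartic equation.

**Theorem 1.1** ([1], see also [2]). *If the penalties $\rho_k$ are nondecreasing and $\sum_k1/\rho_k=\infty$, then the iterates of NSA converge to a solution of $(P)$.*

In particular, every constant penalty works. The competitor in the experiments of [1] is the algorithm ASALM of Tao and Yuan [15]. It writes the constraint as $X+S+N=D$, $\|N\|\le\delta$, and minimizes the augmented Lagrangian over the three blocks in turn. To our knowledge, its convergence has been neither proved nor disproved; see [12] for a survey of the algorithms in this area. The closest result concerns the penalized problem.

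**Theorem 1.2** ([11]). *Let $\theta>0$. Apply three-block ADMM, with $N$ updated last, to $\min\{\|X\|_*+\xi\|S\|_1+\frac\theta2\|N\|^2: X+S+N=D\}$. For every constant penalty, the iterates are bounded and all their cluster points are primal-dual optimal.*

When $\theta=\theta^*$, the penalized problem has the same solutions as $(P)$. This suggests that partial splitting affects only speed. We ask for which penalties it can actually be dispensed with.

The answer depends on $\rho/\theta^*$. In Section 2 we prove that ASALM converges globally when this ratio is below 2, and locally when it is below 4. In Section 4 we prove that it can fail for every ratio above 4. Failure also occurs when $N$ is updated last, so Theorem 1.2 does not extend to the constrained problem.

Earlier results on three-block ADMM give neither conclusion. The small-penalty theorems of [5, 10] need a strongly convex block, and $(P)$ has none. Divergent examples were found by Chen, He, Ye and Yuan [7] and, with an identity matrix as the third constraint block, by Xu and Wang [17]. In those examples the objective or the constraint matrices can be designed. In $(P)$ all three functions are prescribed and all three matrices are identities, so only $D$ and $\delta$ can be chosen. The embedding theorem of Section 3 overcomes this restriction.

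We do not decide global convergence for $2\theta^*\le\rho\le4\theta^*$. Our divergent instances are also extremely large, and we make no claim that failure is typical under the recovery model of [18].

## 2. ASALM with a Small Penalty

In this section we show that the curvature of the noise ball can take the place of strong convexity.

> **Algorithm 1.** ASALM$(X_0,S_0,Y_0)$, with penalty $\rho>0$. For $k=0,1,\dots$:
>
> 1. $W_k\leftarrow D-X_k-S_k+Y_k/\rho$
> 2. $N_{k+1}\leftarrow$ the projection of $W_k$ onto $\{N:\|N\|\le\delta\}$
> 3. $S_{k+1}\leftarrow\arg\min_S\ \xi\|S\|_1+\frac\rho2\|X_k+S+N_{k+1}-D-Y_k/\rho\|^2$
> 4. $X_{k+1}\leftarrow\arg\min_X\ \|X\|_*+\frac\rho2\|X+S_{k+1}+N_{k+1}-D-Y_k/\rho\|^2$
> 5. $Y_{k+1}\leftarrow Y_k-\rho(X_{k+1}+S_{k+1}+N_{k+1}-D)$

For any sequence, let $\Delta A_k:=A_k-A_{k-1}$. Each subproblem has a unique solution. Hence a sequence is generated by Algorithm 1 if and only if, for all $k\ge1$,

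$$\Delta Y_k=-\rho R_k,\qquad R_k:=X_k+S_k+N_k-D,\tag{2.1}$$

$$Y_k\in\partial\|X_k\|_*,\qquad Y_k+\rho\Delta X_k\in\xi\,\partial\|S_k\|_1,\tag{2.2}$$

$$Y_k+\rho\Delta X_k+\rho\Delta S_k=\theta_kN_k,\tag{2.3}$$

where $\|N_k\|\le\delta$, $\theta_k\ge0$, and $\theta_k=0$ if $\|N_k\|<\delta$. Explicitly, $\theta_{k+1}=\rho\max\{0,\|W_k\|/\delta-1\}$.

Fix a KKT point. Put $\tilde X_k=X_k-X^*$, $\tilde S_k=S_k-S^*$, $\tilde N_k=N_k-N^*$ and $\tilde Y_k=(Y_k-Y^*)/\rho$. For $k\geq1$, define

$$F_k:=\rho^{-1}\big(\|X_k\|_*+\xi\|S_k\|_1-\langle Y^*,X_k+S_k+\tilde N_k\rangle\big)\ge0,$$

$$\Lambda_k:=\tfrac14\|\tilde Y_k\|^2+\tfrac14\|\tilde Y_k-R_k\|^2+\tfrac12\|\tilde X_k\|^2+\tfrac38\|\tilde X_k+\tilde S_k\|^2+\tfrac38\|\Delta X_k\|^2+\tfrac12F_k.$$

**Lemma 2.1.** *Let $\mu_k:=(\theta_k+\theta^*)/(2\rho)$. For all $k\ge2$,*

$$\Delta\Lambda_k\le-\tfrac34\|\Delta X_k+\tfrac12\tilde N_k\|^2-\tfrac14\|\Delta S_k-\tfrac12\tilde N_k\|^2-(\mu_k-\tfrac14)\|\tilde N_k\|^2,\tag{2.4}$$

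$$\Delta\big(\|\tilde Y_k\|^2+\|\tilde X_k\|^2\big)\le-\|R_k\|^2+2\langle\Delta S_k,\tilde N_k\rangle.\tag{2.5}$$

The proof is in Appendix A.

**Theorem 2.2.** *Let $(X^*,S^*,Y^*)$ be a KKT point of $(P)$ with multiplier $\theta^*$. The iterates $(X_k,S_k,Y_k)$ of ASALM converge to a KKT point in each of the following cases:*

1. *$\rho<2\theta^*$, and the starting point is arbitrary;*
2. *$\rho<4\theta^*$, and the starting point is sufficiently close to $(X^*,S^*,Y^*)$.*

**Remark 2.1.** The first condition can be enforced from the data. Let $p^*$ be the optimal value and $J:=\max\{\|D\|_2,\|D\|_\infty/\xi\}$. Then

$$\frac{\|D\|(\|D\|-\delta)}{J}\le\frac{\langle D,X^*+S^*\rangle}{J}\le p^*=\langle Y^*,D-N^*\rangle\le\|Y^*\|(\|D\|-\delta).$$

Hence every $\rho<2\|D\|/(\delta J)$ gives global convergence.

*Proof.* We first find $\epsilon>0$ such that $\mu_k\ge\frac14+\epsilon$ for all $k\ge2$.

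**Case 1: $\rho<2\theta^*$.** Here $\mu_k\ge\theta^*/(2\rho)>\frac14$.

**Case 2: $\rho<4\theta^*$.** We have $W_k=(1+\theta^*/\rho)N^*+\tilde Y_k-\tilde X_k-\tilde S_k$ and $\|\tilde Y_k-\tilde X_k-\tilde S_k\|\le4\sqrt{\Lambda_k}$. The formula for $\theta_{k+1}$ gives

$$\mu_{k+1}\ge\theta^*/\rho-2\sqrt{\Lambda_k}/\delta.$$

The value $\Lambda_1$ depends continuously on the starting point and vanishes at the KKT point. So the right-hand side exceeds $\frac14$ for $k=1$. By (2.4) and induction, $\Lambda_k\le\Lambda_1$ for all $k$, and the same lower bound persists.

In both cases, (2.4) shows that the iterates are bounded and that $\tilde N_k$, $\Delta X_k$ and $\Delta S_k$ are square summable. By (2.5), so is $R_k$. Passing to the limit in (2.1)–(2.3) along a convergent subsequence gives a KKT point $(\bar X,\bar S,\bar Y)$ whose noise component is $N^*$.

Let $\bar\Lambda_k$ be the analogue of $\Lambda_k$ for this point. Lemma 2.1 gives $\Delta\bar\Lambda_k\le\frac14\|\tilde N_k\|^2$, and the right-hand side is summable. Thus $\bar\Lambda_k$ converges. It tends to zero along the subsequence, so the whole sequence converges to $(\bar X,\bar S,\bar Y)$. ∎

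## 3. Embedding of Two-Basis Problems

In this section we show that $(P)$ contains exact copies of the vector problem

$$(P_O):\quad\min_{x,s\in\mathbb R^d}\{\|x\|_1+\|Os\|_1:\ \|x+s-b\|\le1\}$$

for many orthogonal matrices $O$. We need a linear family of matrices whose singular values display a vector $v$ while its entries display $Ov$.

The construction translates ideas from quantum information into real linear algebra. These are teleportation [3], instantaneous nonlocal measurement [16], routing through parallel channels [4, 14], and correction by successively simpler gates [8]. No result from those papers is assumed.

Let $d=2^\ell$, and index coordinates by $\mathbb F_2^\ell$. The Walsh–Hadamard matrix $H$, the shifts $T_h$ and the sign matrices $Z_g$ are defined by

$$H_{gh}=d^{-1/2}(-1)^{g\cdot h},\qquad (T_hv)_g=v_{g+h},\qquad (Z_gv)_h=(-1)^{g\cdot h}v_h.$$

The set $\mathcal P:=\{\pm T_hZ_g\}$ is a group of signed permutation matrices, and $H\mathcal PH=\mathcal P$. The $d^2$ matrices $T_hZ_g$ form an orthogonal basis of $\mathbb R^{d\times d}$.

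Let $M(v)$ be a matrix that depends linearly on $v\in\mathbb R^d$. A *dilation* of $M$ is a map $v\mapsto U(M(v)\otimes I)V^T$, where $U$ and $V$ are fixed matrices with orthonormal columns. A dilation of a dilation is again a dilation.

We call $M$ an *array* with *coefficients* $P_{ij}$ if $M(v)$ consists of $d\times1$ blocks $\beta P_{ij}v$. Here each $P_{ij}$ is zero or orthogonal, $\beta>0$, and $\beta^{-2}$ is an integer.

**Lemma 3.1.** *Let $M$ be an array with coefficients $P_{ij}$, and let $Q_{ij}$ be arbitrary $d\times d$ signed permutation matrices. Then $M$ has a dilation that is an array, each of whose nonzero coefficients has the form $\pi'Q_{ij}\pi P_{ij}$ for some $i,j$ and some $\pi,\pi'\in\mathcal P$.*

*Proof.* Suppose that $M$ has $p$ block rows, and set $q=d^p$. Let $\mathcal B$ be the set of $p$-fold Kronecker products of the matrices $T_hZ_g$. It is an orthogonal basis of $\mathbb R^{q\times q}$. Hence the $q^2\times q^2$ matrix $T$ with entries $T_{\Pi,(\alpha,\alpha')}=q^{-1/2}\Pi_{\alpha'\alpha}$, $\Pi\in\mathcal B$, is orthogonal. For any column $w\in\mathbb R^q$,

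$$\text{the rows of }T(w\otimes I_q)\text{ are }q^{-1/2}(\Pi w)^T,\quad\Pi\in\mathcal B.\tag{3.1}$$

We perform four dilations, omitting scalar factors common to all blocks.

1. Multiply block row $i$ by the isometry $\mathbb R^d\to(\mathbb R^d)^{\otimes p}$ that puts its argument in factor $i$ and the coordinate vector $e_0$ in every other factor. Call the new blocks $w_{ij}\in\mathbb R^q$.
2. Take the Kronecker product with $I_q$, and multiply each block row by $T$. By (3.1), $w_{ij}$ is replaced by the rows $(\Pi w_{ij})^T$, $\Pi\in\mathcal B$.
3. Multiply block column $j$ on the right by $Q_j^T$, where $Q_j:=Q_{1j}\otimes\dots\otimes Q_{pj}$.
4. Perform the transpose of step 2.

The result has the block $\Pi'Q_j\Pi w_{ij}$ in block row $(i,\Pi)$ and column $(j,\Pi')$. This block is a Kronecker product of $p$ vectors. Its $i$-th factor has the form $\pi'Q_{ij}\pi P_{ij}v$. Every other factor is a signed coordinate vector that does not depend on $v$.

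Permute the rows within block row $(i,\Pi)$ so that factor $i$ comes last. Each block then splits into $d\times1$ pieces. One piece is $\pm\pi'Q_{ij}\pi P_{ij}v$, and the others vanish. The sign can be absorbed into $\pi'$, and the new scalar factor is $\beta/q$. ∎

Let $\mathcal G_d$ be the group generated by $H$ and all diagonal sign matrices.

**Theorem 3.2.** *For every $O\in\mathcal G_d$ there are integers $n,r\geq1$ and a linear map $\mathcal E:\mathbb R^d\to\mathbb R^{n\times n}$ such that, with $\xi=1/\sqrt n$, all $v\in\mathbb R^d$ satisfy*

$$\|\mathcal Ev\|^2=r\|v\|^2,\qquad\|\mathcal Ev\|_*=r\|v\|_1,\qquad\|\mathcal Ev\|_2=\|v\|_\infty,\tag{3.2}$$

$$\xi\|\mathcal Ev\|_1=r\|Ov\|_1,\qquad\|\mathcal Ev\|_\infty=\xi\|Ov\|_\infty.\tag{3.3}$$

*Moreover, let $D=\mathcal Eb$ and $\delta=\sqrt r$. Then $\mathcal E$ maps KKT points of $(P_O)$ to KKT points of $(P)$ with the same $\theta^*$. It maps ASALM sequences for $(P_O)$ to ASALM sequences for $(P)$ with the same $\rho$.*

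**Remark 3.1.** For $d\ge8$, the group $\mathcal G_d$ is dense in the orthogonal group. Indeed, it contains the reflections with normals $e_g$ and $h:=He_0$. Their product is a plane rotation through an angle with cosine $2/d-1$, and such an angle is an irrational multiple of $\pi$. So the Lie algebra of the closure contains every $e_gh^T-he_g^T$, and these matrices generate all skew-symmetric matrices.

*Proof.* We first show that $v\mapsto\operatorname{diag}(v)$ has a dilation that is an array with all nonzero coefficients in $\mathcal PO$. We use induction on the length of $O$ as a word in the generators. For $O=I$, take $\operatorname{diag}(v)H$, whose columns are $d^{-1/2}Z_gv$. Now assume the claim for $O$.

**Case 1: $O'=HO$.** Multiply every block row by $H$, and use $H\pi O=(H\pi H)O'$.

**Case 2: $O'=\Sigma O$, with $\Sigma$ a diagonal sign matrix.** Let $\mathcal D_t$ consist of the matrices $\operatorname{diag}((-1)^{f(g)})$, where $f$ is a polynomial over $\mathbb F_2$ of degree at most $t$. Then $\mathcal D_0=\{\pm I\}$, and $\mathcal D_\ell$ contains every diagonal sign matrix. Taking the difference $f(g+h)+f(g)$ lowers the degree, so

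$$\pi^{-1}\Sigma'\pi\Sigma'\in\mathcal D_{t-1}\qquad\text{for }\Sigma'\in\mathcal D_t,\ \pi\in\mathcal P,\ t\geq1.\tag{3.4}$$

Since $O=\Sigma O'$, the nonzero coefficients initially lie in $\mathcal P\mathcal D_\ell O'$. Suppose that they have the form $\pi_{ij}\Sigma_{ij}O'$ with $\Sigma_{ij}\in\mathcal D_t$. Apply Lemma 3.1 with $Q_{ij}=\Sigma_{ij}$, taking $Q_{ij}=I$ at zero blocks. By (3.4), the new nonzero coefficients lie in $\mathcal P\mathcal D_{t-1}O'$. After $\ell$ rounds they lie in $\mathcal PO'$. This proves the claim.

Let $\mathcal Ev=U(\operatorname{diag}(v)\otimes I_r)V^T$ be the resulting array. This representation gives (3.2). Suppose that the array has $B$ nonzero coefficients. Each corresponding block is a signed permutation of $\beta Ov$, so $\beta^2B=r$. Hence (3.3) holds with $\beta$ in place of $\xi$.

Next take the Kronecker product with the $L\times L$ matrix whose entries all equal $1/L$. This preserves the nonzero singular values, multiplies both dimensions by $L$, and replaces $\beta$ by $\beta/L$ in (3.3). For large $L$, the integer $n:=L^2/\beta^2$ exceeds both dimensions. Padding with zeros to size $n\times n$ gives (3.2) and (3.3) with $\xi=1/\sqrt n$.

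Finally, $y$ is a subgradient of a norm at $v$ exactly when its dual norm is at most one and $\langle y,v\rangle$ equals the norm of $v$. By (3.2) and (3.3), $\mathcal E$ therefore maps subgradients of $\|\cdot\|_1$ and $\|O\cdot\|_1$ to subgradients of $\|\cdot\|_*$ and $\xi\|\cdot\|_1$, respectively. So it preserves the KKT conditions and (2.1)–(2.3). ∎

## 4. ASALM with a Large Penalty

In this section we construct an instance of $(P_O)$ on which ASALM is a self-excited oscillator. Fix $\kappa>4$, and put $\vartheta=1/\kappa$.

### 4.1. A Planar Instance

Let $t=e_0$, $\Sigma_0=I-2tt^T$ and $O=(H\Sigma_0)^6\in\mathcal G_d$. Up to sign, $O$ is three steps of Grover's iteration [9]. The reflections $\Sigma_0$ and $H\Sigma_0H$ preserve the plane $\mathcal V$ spanned by $t$ and the all-ones vector. On this plane, $O$ is a rotation through $\pi-2\gamma$, where $\gamma:=3\arcsin(d^{-1/2})$. Put

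$$c=\cos2\gamma,\qquad\omega=\tan2\gamma,\qquad\rho=\kappa/\sin\gamma.$$

We take $d$ large, so that $\omega$ is small. There is a unit vector $\nu\in\mathcal V$ orthogonal to $t$ such that $\bar t:=O^Tt=\sin2\gamma\,\nu-c\,t$. Define the unit vectors

$$\bar\nu=c\,\nu+\sin2\gamma\,t,\qquad e=\cos\gamma\,\nu+\sin\gamma\,t.$$

Then $\bar\nu\perp\bar t$, $\langle e,t\rangle=\langle e,\bar t\rangle=\sin\gamma$, and $t+\bar t=2\sin\gamma\,e$.

Let $g\in\mathcal V$ and $\|g\|\le2\vartheta$. The last $d-1$ coordinates of $\rho g$ are equal, so their absolute value is at most $2/(\sin\gamma\sqrt{d-1})\le1$. The same holds for $\rho Og$. Consequently,

$$\rho g\in\partial\|\cdot\|_1(\alpha t)\quad\text{if}\quad\begin{cases}\alpha\ge0\text{ and }g-\vartheta e\perp t,\quad\text{or}\\ \alpha=0\text{ and }|\langle g,t\rangle|\le\vartheta\sin\gamma,\end{cases}\tag{4.1}$$

and likewise for $\|O\cdot\|_1$ with $\bar t$ in place of $t$.

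For an integer $K\geq1$ to be chosen later, set

$$M=\frac1{2K\sin\gamma},\qquad b=e+\vartheta M(t+\bar t)=(1+\vartheta/K)\,e.$$

By (4.1), $(\vartheta Mt,\vartheta M\bar t,\rho\vartheta e)$ is a KKT point of $(P_O)$. Its noise component is $e$, and $\rho=\kappa\theta^*$.

We first study an *auxiliary iteration*. It is ASALM in $\mathcal V$, with the two norms replaced by the linear functions $\alpha t\mapsto\alpha$ and $\alpha\bar t\mapsto\alpha$, each equal to $+\infty$ off its line. Denote its primal iterates by $x_k=\vartheta\alpha_kt$ and $s_k=\vartheta\bar\alpha_k\bar t$, its noise iterates by $z_k$, and its multipliers by $\rho y_k$. Put $\tau_k=\theta_k/\rho$. We start from

$$\alpha_0=\bar\alpha_0=\lambda M,\qquad y_0=\vartheta e,\qquad0\le\lambda<1.\tag{4.2}$$

Then $z_1=e$ and $\tau_1>0$.

Condition (2.2) now says that $y_k-\vartheta e\perp t$ and $y_k+\Delta x_k-\vartheta e\perp\bar t$. Together with (2.3), this gives scalars $u_k$ such that, for $k\geq1$,

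$$y_k=\vartheta(e+u_k\nu),\quad y_k+\Delta x_k=\vartheta\Big(e+\frac{u_k}c\bar\nu\Big),\quad\tau_kz_k=\vartheta\Big(e+\frac{u_k}c\bar\nu+\Delta\bar\alpha_k\bar t\Big).\tag{4.3}$$

Set $u_0=0$, and define

$$v_k=\alpha_k-M,\qquad\chi_k=\langle z_k,t\rangle/\sin\gamma,\qquad\eta_k=\kappa\langle z_k-e,\bar\nu\rangle/c.$$

From (4.3), and from the inner products of (2.1) with $\bar\nu$ and $t$, we obtain for $k\ge1$

$$\Delta v_k=\omega u_k,\qquad\Delta u_k=-\omega v_k-\eta_k,\tag{4.4}$$

$$c(\bar\alpha_k-M)=v_k+\kappa(\chi_k-1)\sin\gamma.\tag{4.5}$$

By (2.1), the vector to be projected next is $z_k+y_k+\Delta y_k$. Hence

$$(1+\tau_{k+1})z_{k+1}=z_k+\vartheta e+\vartheta(u_k+\Delta u_k)\nu,\qquad(1+\tau_{k+1})\chi_{k+1}=\chi_k+\vartheta.\tag{4.6}$$

Equations (4.4) describe a slow rotation, which the noise block drives through $\eta_k$. Introduce polar coordinates $(u_k,v_k)=a_k(\sin\varphi_k,-\cos\varphi_k)$, with $a_0=(1-\lambda)M$ and $\varphi_0=0$. Let

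$$G(a,\varphi):=\frac{\kappa\sin^2\varphi\,(2+3a\sin\varphi)}{8(1+a\sin\varphi)^2}-\frac12.$$

**Lemma 4.1.** *Fix $\bar a\in(0,1)$, and let $\omega$ be sufficiently small. If $k\ge1$ and $a_0,\dots,a_{k-1}\le\bar a$, then $a_k>0$ and*

$$z_k=\sqrt{1-\chi_k^2\sin^2\gamma}\;\nu+\chi_k\sin\gamma\;t,\tag{4.7}$$

$$\chi_k=\frac1{1+u_{k-1}}+O(\omega a_{k-1}),\qquad\eta_k=O(\omega^2a_{k-1}),\tag{4.8}$$

$$\Delta\varphi_k=\omega+O(\omega^2),\qquad\Delta\log a_k=\omega^2G(a_{k-1},\varphi_{k-1})+O(\omega^3).\tag{4.9}$$

*The bound on $\omega$ and the implied constants depend only on $\kappa$ and $\bar a$.*

The proof is in Appendix B.

### 4.2. Divergence on the SPCP Problem

**Theorem 4.2.** *Let $\kappa>4$ and $\rho>0$. There are $n$, $D\in\mathbb R^{n\times n}$ and $\delta>0$ such that $(P)$, with $\xi=1/\sqrt n$, has a KKT point $(X^*,S^*,Y^*)$ with $\rho=\kappa\theta^*$ and the following property. Start ASALM from $(0,0,0)$, or from $(\lambda X^*,\lambda S^*,Y^*)$ with any $0\le\lambda<1$. Then:*

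1. *none of the sequences $\{X_k\}$, $\{S_k\}$, $\{Y_k\}$ converges;*
2. *the residual $R_k$ does not tend to zero;*
3. *$\|X_k\|_*+\xi\|S_k\|_1\ge(1+\epsilon_\kappa)p^*$ infinitely often, where $\epsilon_\kappa>0$ depends only on $\kappa$.*

**Remark 4.1.** Letting $\lambda\to1$ shows that the constant 4 in Theorem 2.2 cannot be increased. The multiplier $\theta^*$ is unique in these instances, because $S^*\ne0$ forces $\theta^*\|N^*\|_\infty=\xi$.

*Proof.* Dividing $D$ and $\delta$ by a positive number, and multiplying $\rho$ by it, only rescales the primal iterates. By Theorem 3.2, it therefore suffices to treat the instance of Section 4.1.

From the zero starting point, (4.1) gives $x_k=s_k=0$, $z_k=e$ and $y_k=(k/K)\vartheta e$ for $1\le k\le K$. The state at step $K$ is (4.2) with $\lambda=0$. So we need only consider the starting points (4.2).

**The auxiliary iteration oscillates.** We use the classical method of averaging [13]. Pairing $\varphi$ with $-\varphi$ shows that the mean of $G$ over $\varphi$ is

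$$\bar G(a)=\frac{\kappa-4}8-\frac\kappa{8\pi}\int_0^{2\pi}\frac{a^4\sin^6\varphi}{(1-a^2\sin^2\varphi)^2}\,d\varphi.$$

On $[0,1)$ this function decreases strictly from $(\kappa-4)/8>0$ to $-\infty$. Let $a_\kappa$ be its zero, and fix $a_\kappa<a'<a''<\bar a<1$. For small $\omega$, we can choose $K$ so that $M\in[a',a'']$. From now on, all constants depend only on $\kappa$.

Define

$$\Xi(a,\varphi)=\int_0^\varphi\big(G(a,\psi)-\bar G(a)\big)d\psi,\qquad\hat a_k=a_k\exp\big(-\omega\,\Xi(a_k,\varphi_k)\big).$$

The function $\Xi$ is smooth for $0\le a<1$, is $2\pi$-periodic in $\varphi$, and vanishes at $\varphi=0$. While Lemma 4.1 applies, we have $\hat a_k=a_k(1+O(\omega))$, and (4.9) gives

$$\Delta\log\hat a_k=\omega^2\bar G(\hat a_{k-1})+O(\omega^3).$$

Thus $\log\hat a_k$ changes by $O(\omega^2)$ per step. For some $\epsilon>0$, it falls by at least $\epsilon\omega^2$ when $\hat a_{k-1}\ge(a_\kappa+a')/2$, and it rises by at least $\epsilon\omega^2$ when $\hat a_{k-1}\le a_\kappa/2$.

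Since $0<\hat a_0\le M$, induction gives $\hat a_k\le M$ and $a_k\le\bar a$. So the lemma applies for all $k$. It also follows that, for some $c_0>0$,

$$\hat a_k\le M-c_0\omega\quad\text{for }k>1/\omega,\qquad\liminf_ka_k\ge a_\kappa/3.\tag{4.10}$$

**The auxiliary iteration is ASALM for $(P_O)$.** The first two vectors in (4.3) have norm at most $\vartheta(1+\bar a/c)<2\vartheta$. By (4.1), it remains to check that $\alpha_k\ge0$ and $\bar\alpha_k\ge0$.

**Case 1: $1\le k\le1/\omega$.** By (4.9), $\varphi_k\in[\omega/2,2]$, so $u_k\ge\omega a_k/3$. Hence $\Delta\alpha_k=\omega u_k>0$. The $\bar\nu$-component of the last equation in (4.3) is

$$\tau_k(\cos\gamma+c\vartheta\eta_k)=\vartheta(\cos\gamma+u_k/c).$$

As $\eta_k=O(\omega^2a_k)$, this gives $\tau_k>\vartheta$. Then $0<\chi_k\le1$, by (4.6) and induction from $\chi_1=1$.

By (4.7), $\langle z_k,\bar t\rangle$ decreases as $\chi_k$ runs over $[0,1]$, and it equals $\sin\gamma$ at $\chi_k=1$. Therefore

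$$\vartheta\Delta\bar\alpha_k=\tau_k\langle z_k,\bar t\rangle-\vartheta\sin\gamma>0.$$

So both coefficients increase from their nonnegative initial values.

**Case 2: $k>1/\omega$.** Let $\varphi\in[-\pi,\pi]$ be congruent to $\varphi_k$ modulo $2\pi$. Then $a_k=\hat a_k+O(\omega|\varphi|)$, and (4.8) gives $\chi_k-1=O(|\varphi|+\omega)$. By (4.5), both $\alpha_k$ and $c\bar\alpha_k$ equal

$$M-\hat a_k\cos\varphi+O(\omega|\varphi|+\omega^2).$$

By (4.10), $M-\hat a_k\cos\varphi\ge c_0\omega+c_1\varphi^2$ for a constant $c_1>0$. Both quantities are therefore at least $c_0\omega-O(\omega^2)>0$.

**The three assertions.** The phase advances by $\omega+O(\omega^2)$ at every step. By (4.10), each of $u_k$ and $v_k$ is above $a_\kappa/4$ infinitely often and below $-a_\kappa/4$ infinitely often. The first assertion now follows from (4.3) and (4.5).

The residual has norm $\vartheta|\Delta u_k|=\vartheta\omega|v_k|+O(\omega^2)$, which gives the second. The ratio of the objective to its optimal value is

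$$\frac{\alpha_k+\bar\alpha_k}{2M}=1+\frac{v_k}M+O(\omega),$$

which gives the third with $\epsilon_\kappa=a_\kappa/5$. ∎

**Remark 4.2.** Updating $N$ last, as in Theorem 1.2, does not restore convergence. Take the sequence started from (4.2), let $Y_k'=Y_k+\rho\Delta X_k$, and set

$$\hat X_{k+1}=X_k+\Delta X_k,\qquad\hat S_{k+1}=S_k+\Delta S_k,\qquad\hat Y_k=\theta_kN_k.$$

For $k\ge2$, equations (2.1) and (2.3) give $\Delta\hat Y_{k+1}=-\rho(\hat X_{k+1}+\hat S_{k+1}+N_{k+1}-D)$ and

$$\hat Y_{k+1}+\rho\Delta N_{k+1}=Y_k+\Delta Y_k,\qquad\hat Y_{k+1}+\rho\Delta N_{k+1}+\rho\Delta\hat X_{k+1}=Y_k'+\Delta Y_k'.$$

These are the optimality conditions for the order $S,X,N$, provided that the right-hand sides are subgradients at $\hat X_{k+1}$ and $\hat S_{k+1}$. This follows from (4.1). Its norm bound holds because $\Delta u_k=O(\omega)$. The coefficients stay nonnegative because $\Delta\alpha_k$ and $\Delta\bar\alpha_k$ are positive in Case 1 and are $O(\omega|\varphi|+\omega^2)$ in Case 2. Exchanging $t$ and $\bar t$ gives a divergent sequence for the order $X,S,N$ as well.

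## Appendix A. Proof of Lemma 2.1

We combine three inequalities. The first is the usual distance estimate for ADMM, as in [5, 10]. The second is the descent estimate for the augmented Lagrangian, as used in [11]. The third compares consecutive iterates.

Fix $k\ge2$. Write $x,s,z,y,r$ for $\tilde X_k,\tilde S_k,\tilde N_k,\tilde Y_k,R_k$, and put $a=\Delta S_k$, $b=\Delta X_k$, $c=\Delta N_k$. Then $r=x+s+z=-\Delta y$ and $\Delta r=a+b+c$. We repeatedly use the identity $2\langle w,\Delta w\rangle=\Delta\|w\|^2+\|\Delta w\|^2$.

Monotonicity of the subdifferentials in (2.2), between steps $k-1$ and $k$, gives

$$\langle r,b\rangle\le0,\qquad\langle r,a\rangle\le\langle\Delta b,a\rangle.\tag{A.1}$$

Since $\|N_k\|\le\|N^*\|$, with equality when $\theta_k>0$, we have

$$\langle\theta_kN_k-\theta^*N^*,z\rangle\ge\tfrac12(\theta_k+\theta^*)\|z\|^2.$$

Comparing (2.2) and (2.3) with the KKT conditions therefore gives

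$$\mu_k\|z\|^2\le\langle y+a+b,z\rangle+\langle y+b,s\rangle+\langle y,x\rangle=\langle y,r\rangle+\langle a,z\rangle+\langle b,r-x\rangle.$$

Using $\langle r,b\rangle\le0$, we obtain

$$\tfrac12\Delta(\|y\|^2+\|x\|^2)\le-\tfrac12\|r\|^2-\tfrac12\|b\|^2+\langle a,z\rangle-\mu_k\|z\|^2.\tag{A.2}$$

This proves (2.5).

Next, the subgradient inequalities at step $k$, evaluated at the iterates of step $k-1$, give

$$\begin{aligned}\Delta F_k&\le\langle y+a+b,c\rangle+\langle y+b,a\rangle+\langle y,b\rangle\\&=\langle y,\Delta r\rangle+\tfrac12\big(\|\Delta r\|^2-\|a\|^2-\|b\|^2-\|c\|^2\big).\end{aligned}$$

Since $\Delta\langle y,r\rangle=\langle y,\Delta r\rangle-\langle r,R_{k-1}\rangle$, it follows that

$$\Delta\big(F_k-\langle y,r\rangle+\tfrac12\|r\|^2\big)\le\|r\|^2-\tfrac12\|a\|^2-\tfrac12\|b\|^2.\tag{A.3}$$

Finally, put $h=a+b=\Delta(x+s)$. Adding the two inequalities in (A.1) gives $\langle x+s+z,h\rangle\le\langle\Delta b,h-b\rangle$. Hence

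$$\tfrac12\Delta(\|x+s\|^2+\|b\|^2)\le-\langle z,h\rangle-\tfrac12\|h-\Delta b\|^2\le-\langle z,a+b\rangle.\tag{A.4}$$

Add (A.2), (A.3) and (A.4) with weights $1$, $\frac12$ and $\frac34$. The left-hand side is $\Delta\Lambda_k$. The right-hand side is

$$-\tfrac34\|b\|^2-\tfrac34\langle b,z\rangle-\tfrac14\|a\|^2+\tfrac14\langle a,z\rangle-\mu_k\|z\|^2.$$

Completing the two squares gives (2.4). ∎

## Appendix B. Proof of Lemma 4.1

We show by induction that there is a constant $C_1$ such that

$$\tau_k>0,\qquad\langle z_k,\nu\rangle>0,\qquad\Big|\chi_k-\frac1{1+u_{k-1}}\Big|\le C_1\omega a_{k-1}\tag{B.1}$$

whenever $a_0,\dots,a_{k-1}\le\bar a$. We require $C_1\omega\le1$, so that the implied constants in the induction do not depend on $C_1$. For $k=1$, (B.1) holds because $\tau_1>0$, $z_1=e$ and $u_0=0$.

Suppose that (B.1) holds for $k$. Then $\|z_k\|=1$, which gives (4.7), and $\chi_k-1=O(a_{k-1})$. Hence $\|z_k-e\|=O(\omega a_{k-1})$. Expanding

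$$\langle z_k-e,\bar\nu\rangle=c\Big(\sqrt{1-\chi_k^2\sin^2\gamma}-\cos\gamma\Big)+(\chi_k-1)\sin\gamma\sin2\gamma$$

in powers of $\gamma$, we find

$$\eta_k=\frac{\kappa\omega^2}8(\chi_k-1)(3-\chi_k)+O(\omega^4a_{k-1})=O(\omega^2a_{k-1}).\tag{B.2}$$

Solving (4.4) now gives

$$(\Delta u_k,\Delta v_k)=\omega(-v_{k-1},u_{k-1})+O(\omega^2a_{k-1}).$$

Therefore

$$a_k=a_{k-1}(1+O(\omega^2))>0,\qquad\Delta\varphi_k=\omega+O(\omega^2).\tag{B.3}$$

Assume in addition that $a_k\le\bar a$. Since $\|\nu-e\|\le\gamma$, the first equation in (4.6) becomes

$$(1+\tau_{k+1})z_{k+1}=\big(1+\vartheta(1+u_k)\big)e+O(\omega a_k).$$

This is the vector that is projected onto the unit ball, and its norm exceeds one. Hence $\langle z_{k+1},\nu\rangle>0$ and

$$\tau_{k+1}=\vartheta(1+u_k)+O(\omega a_k)\ge\tau_{\min}:=\vartheta(1-\bar a)/2.$$

The second equation in (4.6), together with $\Delta u_k=O(\omega a_k)$, then gives

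$$(1+\tau_{k+1})\Big(\chi_{k+1}-\frac1{1+u_k}\Big)=\chi_k-\frac1{1+u_{k-1}}+O(\omega a_k).$$

Thus, for a constant $C$ independent of $C_1$,

$$\Big|\chi_{k+1}-\frac1{1+u_k}\Big|\le\frac{C_1+C}{1+\tau_{\min}}\,\omega a_k.$$

Taking $C_1=C/\tau_{\min}$, and then $\omega$ small, completes the induction. This proves (4.7), (4.8) and the first part of (4.9).

It remains to estimate the amplitude. By (4.4),

$$\Delta(a_k^2)=2u_k\Delta u_k+2v_k\Delta v_k-(\Delta u_k)^2-(\Delta v_k)^2=-2u_k\eta_k-\omega^2a_k^2+O(\omega^3a_k^2).$$

Substitute (B.1) into (B.2), and write $u=u_{k-1}$ and $a=a_{k-1}$. This gives

$$\Delta(a_k^2)=\omega^2\Big(\frac{\kappa u^2(2+3u)}{4(1+u)^2}-a^2\Big)+O(\omega^3a^2).$$

By (B.3), $\Delta\log a_k=\Delta(a_k^2)/(2a^2)+O(\omega^4)$. The second part of (4.9) follows. ∎
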